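# CONDITIONS FOR LOCAL STRONG HOMOGENEITY AT ALMOST ALL DATA WITH AN ARBITRARY OBSERVATION OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares regularized by even potential functions (PFs) which act on scalar differences of the signal and have a finite slope $\lambda>0$ at zero. Nikolova proved that the zones where the differences of a strict local minimizer vanish survive small changes of the data, assuming strict complementarity and the existence of a continuous restricted minimizer function. We ask when these zones are stable for almost all data, with no condition on the observation operator.

For linearly independent differences, and a continuous PF $\varphi$ which is convex or concave just to the right of zero, the shape of $\varphi$ near zero guarantees this property if and only if $\int_0 h^{-2}\sqrt{(\lambda h-\varphi(h))_+}\,dh=\infty$. When the integral converges, a modification of $\varphi$ away from zero makes the zones of a unique global minimizer unstable on a set of data of positive measure.

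For locally Lipschitz PFs made of convex and concave pieces, all strict local minimizers have stable zones outside a set of data of Hausdorff codimension at least one, provided that the differences are independent, or the operator is injective, or all pieces are concave. This can fail when none of the three conditions holds. If, in addition, each piece is affine or has a continuous nonvanishing second derivative, the full conclusion of Nikolova's theorem holds for almost all data with both of its assumptions deleted.

**Key words.** inverse problems, nonconvex regularization, nonsmooth analysis, perturbation analysis, strict complementarity, Dini condition

**AMS subject classifications.** 49J52, 49K40, 90C31, 28A78, 94A12

## 1. Introduction.

A signal in $\mathbb R^M$ is to be estimated from noisy measurements $y\in\mathbb R^N$ of its image under a matrix $A\in\mathbb R^{N\times M}$. The estimates studied here are the local minimizers of

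$$\mathcal E_y(x):=\tfrac12\|Ax-y\|^2+\sum_{k=1}^r\varphi_k(g_k^Tx).\tag{1.1}$$

The numbers $g_k^Tx$ are called *differences*, and the *potential functions* (PFs) $\varphi_k$ have a corner at zero. Familiar choices are positive multiples of

$$|t|,\qquad \alpha|t|/(1+\alpha|t|),\qquad \ln(1+\alpha|t|),\qquad \text{SCAD [7]},\qquad \text{MCP [14]}.\tag{1.2}$$

Following Nikolova [10], we call $\mathcal J(x):=\{k: g_k^Tx=0\}$ the *set of strong homogeneity* of $x$.

The main theorem of that paper [10, Theorem 6.1] concerns linearly independent $g_k$ and $\varphi_k=\beta\varphi/2$, where $\beta>0$ and $\varphi$ is even, continuous and twice differentiable off zero, with $0<\varphi'_+(0)<\infty$. Let $\hat x$ be a strict local minimizer of $\mathcal E_y$, and put $\hat J=\mathcal J(\hat x)$ and $L=\{x:g_k^Tx=0\text{ for }k\in\hat J\}$. The theorem has two assumptions:

(a) the first-order inequalities attached to the indices of $\hat J$ are strict (strict complementarity; see section 2.3);

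(b) for $y'$ near $y$, the restriction of $\mathcal E_{y'}$ to $L$ has a strict local minimizer which tends to $\hat x$ as $y'\to y$.

Its conclusion is that, for all $y'$ near $y$, $\mathcal E_{y'}$ has a strict local minimizer $\mathcal X(y')$ with $\mathcal J(\mathcal X(y'))=\hat J$, where $\mathcal X$ is continuous at $y$ and $\mathcal X(y)=\hat x$. The abstract of [10] announces stability for almost all data, but the size of the set where (a) or (b) fails is not estimated there.

Later work settles this question in two settings. The first is that of an injective $A$. Durand and Nikolova [6] treat it for piecewise smooth, possibly nonconvex regularizers. Drusvyatskiy and Lewis [5] prove strict complementarity under almost every linear perturbation of a convex or lower-$\mathcal C^2$ function, and Drusvyatskiy, Ioffe and Lewis [4] obtain generic stability of active manifolds for semialgebraic functions. These perturbation theorems also need injectivity here, since the perturbations $A^Ty$ otherwise form a null set. In the second setting $A$ is arbitrary, but the regularizer is convex and tame. The PF $|t|$ is treated in [12, 1]. Vaiter, Deledalle, Fadili, Peyré and Dossal [13] show that the transition set is negligible for convex partly smooth regularizers under an o-minimality assumption.

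We require neither injectivity, nor convexity, nor o-minimality. Our PFs are continuous and even, and they are convex or concave just to the right of zero, with a finite positive slope there. We prove three results.

1. *For independent differences, we characterize the shapes near zero which force stability for almost all data, whatever $A$ and whatever the PF elsewhere.* The criterion is the divergence of a Dini integral (Theorems 4.1 and 4.2). In particular, the almost-everywhere statement is false for some of the PFs admitted in [10].

2. *For locally Lipschitz PFs made of convex and concave pieces, the data at which some strict local minimizer has unstable zones form a set of dimension at most $N-1$,* provided the differences are independent, or $A$ is injective, or the pieces are concave (Theorem 5.1). The PFs may have a dense set of corners. Without the proviso the statement fails, even for a strictly convex PF which is $\mathcal C^\infty$ off zero.

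3. *If, moreover, each piece is affine or has a continuous nonvanishing second derivative, both (a) and (b) can be deleted for almost all data,* and $\mathcal X$ is $\mathcal C^1$ (Theorem 5.3). This covers all the PFs in (1.2), for every $A$ and every family $\{g_k\}$.

The last two results cannot be obtained by showing that (a) is generic, because (a) can fail on an open set of data (section 3.2). We use the scalar structure of (1.1) throughout. Vector-valued differences, which are allowed in [6, 13], are not covered, and we do not claim that our exceptional sets are closed.

**Organization of the paper.** Section 2 defines stability of the zones and lists the hypotheses. Section 3 weakens (a) at a fixed datum. The integral criterion is proved in section 4, and PFs with convex and concave pieces are treated in section 5. Section 6 concludes. Three lemmas of real analysis are proved in the appendix.

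## 2. Stability of the strongly homogeneous zones.

### 2.1. Hypotheses.

Every PF is assumed to satisfy the following.

(H1) *$\varphi_k$ is continuous and even, $\varphi_k(0)=0$, $\varphi_k$ is convex or concave on some interval $[0,\delta]$ with $\delta>0$, and $\lambda_k:=\varphi'_{k,+}(0)\in\,]0,\infty[$.*

In section 5 we also use two further hypotheses.

(H2) *$\varphi_k$ is locally Lipschitz, and there is a locally finite set $B_k\ni0$ such that $\varphi_k$ is convex or concave on each component of $\mathbb R\setminus B_k$.* These components are the *pieces* of $\varphi_k$.

(H3) *On each piece, $\varphi_k$ is $\mathcal C^2$ and $\varphi_k''$ vanishes either nowhere or identically.*

We repeatedly use a standard fact. If a continuous $\varphi$ is convex or concave just to the right of $t$, then both side derivatives at $t'$ tend to $\varphi'_+(t)$ as $t'\downarrow t$. The same holds on the left.

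### 2.2. Stable zones.

Given a local minimizer $\hat x$ of $\mathcal E_y$, let $\hat J$ and $L$ be as in section 1.

**DEFINITION 2.1.** *The minimizer $\hat x$ has* stable zones *if there are open neighborhoods $U$ of $y$ and $V$ of $\hat x$ such that, for every $y'\in U$,*

(i) *every local minimizer $x'\in V$ of $\mathcal E_{y'}$ satisfies $\mathcal J(x')=\hat J$;*

(ii) *$\mathcal E_{y'}$ and its restriction to $L$ have the same local minimizers in $V$, and the same strict ones.*

This property concerns all nearby minimizers. The next lemma relates it to the conclusion of [10, Theorem 6.1].

**LEMMA 2.2.** *Let $\hat x$ be a strict local minimizer of $\mathcal E_y$ with stable zones. There is a map $\mathcal X$, defined near $y$ and continuous at $y$, such that $\mathcal X(y)=\hat x$, each $\mathcal X(y')$ is a local minimizer of $\mathcal E_{y'}$, and $\mathcal J(\mathcal X(y'))=\hat J$. If* (b) *holds, these minimizers can be taken strict.*

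*Proof.* Take a closed ball in $V$, centered at $\hat x$, on which $\hat x$ is the only global minimizer of $\mathcal E_y$. Let $\mathcal X(y')$ minimize $\mathcal E_{y'}$ over this ball. By compactness, $\mathcal X(y')\to\hat x$ as $y'\to y$. Hence $\mathcal X(y')$ is interior to the ball for $y'$ near $y$, and (i) applies. Under (b), use instead the minimizers provided by (b), and apply (ii) and (i). □

Stability will be checked with the following form of the sharpness argument familiar from [10, 8].

**LEMMA 2.3.** *Let $P$ be an affine projection onto an affine subspace $L_0$ with $\hat x\in L_0\subseteq L$. Suppose there are open neighborhoods $U$ of $y$ and $V$ of $\hat x$ such that*

$$\sigma\mapsto\mathcal E_{y'}\big(Px+\sigma(x-Px)\big)\quad\text{is strictly increasing on }[0,1]\tag{2.1}$$

*for all $y'\in U$ and $x\in V\setminus L_0$. Then, for $y'\in U$, the function $\mathcal E_{y'}$ and its restrictions to $L$ and to $L_0$ have the same local minimizers in $V$, and the same strict ones. In particular, $\hat x$ has stable zones.*

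*Proof.* Let $L'$ be $L$ or $\mathbb R^M$. If $x\in(V\cap L')\setminus L_0$, the segment $[Px,x]$ lies in $L'$, so by (2.1) $x$ is not a local minimizer on $L'$. Thus every (strict) local minimizer on $L'$ in $V$ lies in $L_0$ and is a (strict) local minimizer there.

Conversely, let $x'\in V$ be a local minimizer on $L_0$. For $x$ near $x'$,

$$\mathcal E_{y'}(x)\ge\mathcal E_{y'}(Px)\ge\mathcal E_{y'}(x').$$

The first inequality is strict unless $x=Px$. If $x'$ is strict on $L_0$, the second is strict unless $Px=x'$. This proves the first assertion. To get (i), shrink $V$ so that the differences which are nonzero at $\hat x$ do not vanish on $V$. □

### 2.3. Independent differences.

When the $g_k$ are linearly independent, we change variables as in [10, section 2.4] and assume that $g_k=e_k$, the $k$th vector of the canonical basis. For $r<j\le M$ we put $\varphi_j=0$ and $B_j=\emptyset$. Let $a_j$ denote the columns of $A$. At a local minimizer $\hat x$, set

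$$\theta:=y-A\hat x,\qquad u_j:=a_j^T\theta,\qquad I:=\{j:\varphi_j\text{ is affine near }\hat x_j\}.$$

Minimality along $e_j$ gives

$$\varphi'_{j,-}(\hat x_j)\le u_j\le\varphi'_{j,+}(\hat x_j)\tag{2.2}$$

whenever these derivatives exist. Thus $u_j$ is the slope of $\varphi_j$ near $\hat x_j$ for $j\in I$, and $|u_k|\le\lambda_k$ for $k\in\hat J$. Assumption (a) reads $|u_k|<\lambda_k$ for all $k\in\hat J$.

## 3. A condition weaker than strict complementarity.

### 3.1. Stability at a fixed datum.

An equality in (2.2) does no harm if the column concerned is a combination of columns whose PFs are locally affine.

**PROPOSITION 3.1.** *Assume* (H1) *and independent differences, and let $\hat x$ be a local minimizer of $\mathcal E_y$. Let $Z\supseteq\hat J$ be a set of indices disjoint from $I$. Suppose that each $\varphi_k$, $k\in Z$, has finite side derivatives at $\hat x_k$ and is locally convex or concave on each side of $\hat x_k$. Let $C$ be the set of $k\in Z$ for which* (2.2) *contains an equality. Suppose that either $C=\emptyset$, or $\hat x$ is strict and*

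$$a_k\in\operatorname{Span}\{a_j:j\in I\}\quad\text{for all }k\in C.\tag{3.1}$$

*Then Lemma* 2.3 *applies with $L_0=\{x:x_k=\hat x_k\text{ for }k\in Z\}$, so $\hat x$ has stable zones.*

The choice $Z=\hat J$ is always allowed. For that choice, $C=\emptyset$ is exactly (a).

*Proof.* For $k\in C$, write $a_k=\sum_{j\in I}c_{kj}a_j$ and put $v_k=e_k-\sum_{j\in I}c_{kj}e_j$. Then $Av_k=0$ and $\sum_jc_{kj}u_j=u_k$. Hence, for small $h\neq0$,

$$\omega_k(h):=\varphi_k(\hat x_k+h)-\varphi_k(\hat x_k)-u_kh=\mathcal E_y(\hat x+hv_k)-\mathcal E_y(\hat x)>0.$$

On each side of zero, $\omega_k$ is convex or concave, and $\omega_k(0)=0$. It is therefore strictly increasing in $|h|$ on each side, for $|h|$ small.

For $k\in Z\setminus C$ put $v_k=e_k$. Given $x$, set $d_k=x_k-\hat x_k$ and $Px=x-\sum_{k\in Z}d_kv_k$. Since $Z\cap I=\emptyset$, $P$ is an affine projection onto $L_0$. Let $x^\sigma=Px+\sigma(x-Px)$. For $x$ near $\hat x$, up to a term independent of $\sigma$,

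$$\mathcal E_{y'}(x^\sigma)=\Big[\tfrac12\|Ax^\sigma-y'\|^2+\sum_{k\in Z\setminus C}\varphi_k(\hat x_k+\sigma d_k)\Big]+\sum_{k\in C}\omega_k(\sigma d_k).$$

As $(x,y')\to(\hat x,y)$, the right derivative of the bracket is

$$\sum_{k\in Z\setminus C}\big(\varphi'_{k,\pm}(\hat x_k)-u_k+o(1)\big)d_k,$$

uniformly in $\sigma\in\,]0,1[$, where $\pm$ is the sign of $d_k$. Both inequalities in (2.2) are strict for these $k$. So near $(\hat x,y)$ this derivative is at least $c\sum_{k\in Z\setminus C}|d_k|$, for some $c>0$. The bracket and the terms $\omega_k(\sigma d_k)$ are thus nondecreasing in $\sigma$. If $x\notin L_0$, some $d_k$ with $k\in Z$ is nonzero, and at least one of them is strictly increasing. This is (2.1). □

### 3.2. Example.

Take $A=(1,\frac12)$, $g_k=e_k$ and $\varphi_1=\varphi_2=\varphi$, where $\varphi'(t)=\min\{1+t,2\}$ for $t>0$. For every $y>3$, the unique minimizer is $\hat x=(y-2,0)$, and $u_2=1=\lambda_2$. So (a) fails on a half-line of data. Proposition 3.1 applies at each of these data, with $I=\{1\}$.

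## 4. The exact role of the shape at zero.

### 4.1. An integral criterion.

For a PF $\varphi$ satisfying (H1), with slope $\lambda$ at zero, put

$$\rho(h):=\max\{\lambda h-\varphi(h),\,0\},\qquad 0\le h\le\delta.$$

This function is convex and nondecreasing. It vanishes identically if $\varphi$ is convex on $[0,\delta]$. Consider the condition

$$\int_0^\delta\frac{\sqrt{\rho(h)}}{h^2}\,dh=\infty.\tag{D}$$

It holds whenever $\varphi''$ has a negative limit at $0^+$. For $\varphi(h)=h-h^2/|\ln h|^p$ near $0^+$, with $p\geq 0$, it holds exactly when $p\le2$.

**THEOREM 4.1.** *Suppose that the $g_k$ are linearly independent and that every $\varphi_k$, $1\le k\le r$, satisfies* (H1) *and* (D). *Let $A$ be arbitrary. Then, for almost every $y\in\mathbb R^N$, every local minimizer of $\mathcal E_y$ satisfies* (a) *and has stable zones.*

The minimizers need not be strict, and away from zero the PFs need only be continuous. The next theorem shows that (D) cannot be weakened.

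**THEOREM 4.2.** *Let $\varphi$ satisfy* (H1) *but not* (D). *Take $A=\sqrt\lambda\,(1,\frac12)$, $g_1=e_1$ and $g_2=e_2$. There are a continuous even PF $\tilde\varphi$, increasing on $[0,\infty[$ and equal to $\varphi$ near zero, and a compact set $Y\subset\mathbb R$ of positive measure, with the following properties. If $\varphi_1=\varphi_2=\tilde\varphi$ and $y\in Y$, then*

(i) *$\mathcal E_y$ has a unique global minimizer $\hat x$, which has $\mathcal J(\hat x)=\{2\}$ and satisfies* (b);

(ii) *there are a neighborhood $V$ of $\hat x$ and data $y'$ arbitrarily close to $y$ such that no local minimizer of $\mathcal E_{y'}$ in $V$ has $x_2=0$.*

*If $\varphi$ is twice differentiable (respectively $\mathcal C^2$) on $]0,\delta[$, then so is $\tilde\varphi$ on $\mathbb R\setminus\{0\}$.*

For instance, $\varphi(t)=|t|$ yields a PF $\tilde\varphi$ admitted in [10] for which the conclusion of [10, Theorem 6.1] fails on a set of data of positive measure.

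### 4.2. Sufficiency.

We move the data along a column of $A$ and compare the minimum values. This reduces the theorem to the following lemma, proved in the appendix.

**LEMMA 4.3.** *Let $\rho:[0,\delta]\to[0,\infty[$ be convex with $\rho(0)=0$. Let $K\subset\mathbb R$ be compact, of positive measure and of diameter at most $\delta$. Suppose that some $f:K\to\mathbb R$ and $c>0$ satisfy*

$$\rho(s'-s)\le f(s')-f(s)\le c\,(s'-s)^2\quad\text{for all }s<s'\text{ in }K.\tag{4.1}$$

*Then the integral in* (D) *is finite.*

*Proof of Theorem 4.1.* By Proposition 3.1 it is enough to prove (a). Fix $k\le r$, and write $\lambda$ and $\rho$ for the quantities attached to $\varphi_k$. By (D), $\varphi_k$ is concave on $[0,\delta]$, so $\rho(h)=\lambda h-\varphi_k(h)$. In view of the symmetry $(x,y)\mapsto(-x,-y)$, we need only show that the data admitting a local minimizer $\hat x$ with

$$\hat x_k=0,\qquad a_k^T(y-A\hat x)=\lambda\tag{4.2}$$

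form a null set. We may assume $a_k\ne0$, since otherwise there are no such data.

For any such $\hat x$, there are a closed ball $Q\ni\hat x$ with rational center and radius, and a rational $\eta\in\,]0,\delta]$, such that $\hat x$ minimizes $\mathcal E_y$ over $Q':=Q+[0,\eta]e_k$. So fix $Q$ and $\eta$. Let $Y$ be the set of $y$ for which some $\hat x\in Q$ satisfies (4.2) and minimizes $\mathcal E_y$ over $Q'$. This set is closed, by continuity and compactness. It suffices to show that it is null.

Consider a segment $y_s=y_0+sa_k$, $0\le s\le\eta$, and let $K=\{s\in[0,\eta]:y_s\in Y\}$. For $s\in K$, choose a corresponding minimizer $x(s)\in Q$ and put $\mu(s)=\mathcal E_{y_s}(x(s))$. If $s$ and $s+h$ belong to $K$, with $h>0$, then (4.2) gives

$$\begin{aligned}\mu(s)&\le\mathcal E_{y_s}\big(x(s+h)\big)=\mu(s+h)-\lambda h+\tfrac12\|a_k\|^2h^2,\\ \mu(s+h)&\le\mathcal E_{y_{s+h}}\big(x(s)+he_k\big)=\mu(s)+\varphi_k(h).\end{aligned}$$

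Hence $f(s)=\lambda s-\mu(s)$ satisfies (4.1) with $c=\|a_k\|^2/2$. By (D) and Lemma 4.3, $K$ is null. So every line parallel to $a_k$ meets $Y$ in a null set, and Fubini's theorem finishes the proof. □

### 4.3. Necessity.

When the integral converges, a small oscillation of the slope far from zero can compensate for the concavity at zero. The oscillation is constructed in the appendix.

**LEMMA 4.4.** *Let $\rho:[0,\delta]\to[0,\infty[$ be nondecreasing, with a finite integral in* (D), *and let $\varepsilon>0$. There are a function $\psi\in\mathcal C^1(\mathbb R)$ vanishing outside $[2,3]$ with $|\psi'|\le\varepsilon$, a compact set $K'\subset[2,3]$ of positive measure, and $h_0\in\,]0,\delta/4]$, such that every $s\in K'$ is a zero of $\psi$, is a limit of points where $\psi<0$, and satisfies*

$$\int_{s-z}^s\psi>\rho\big(4\min\{z,h_0\}\big)\quad\text{for all }z>0.\tag{4.3}$$

*Proof of Theorem 4.2.* Dividing $\mathcal E_y$ by $\lambda$ and rescaling $y$, we may take $\lambda=1$. Apply Lemma 4.4 with $\varepsilon=1/40$, and note that $|\psi|\le\varepsilon$. Since

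$$\frac{\sqrt{\rho(h)}}{2h}\le\int_h^{2h}\frac{\sqrt{\rho(t)}}{t^2}\,dt\longrightarrow0\quad\text{as }h\downarrow 0,$$

there is a positive $\delta_1<\min\{1,4h_0\}$ such that, on $[0,\delta_1]$, $\rho(h)\le\varepsilon h^2$ everywhere and $\frac12\le\varphi'\le2$ almost everywhere. Let $\chi:[0,\infty[\,\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[\delta_1/2,\infty[$. Define

$$\tilde\varphi(t):=\int_0^{|t|}\big(\chi\varphi'+2(1-\chi)-\psi\big),\qquad Y:=K'+2.$$

This PF equals $\varphi$ near zero and has the stated monotonicity and regularity. We have $\tilde\varphi\ge\varphi$ on $[0,\delta_1]$ and $\tilde\varphi'\ge1$ beyond $\delta_1$. Therefore

$$\tilde\varphi(h)-h\ge-\rho(\min\{h,\delta_1\})\ge-\varepsilon h^2\quad\text{for }h\ge0.\tag{4.4}$$

Let $s\in K'$, $y=s+2$ and $\hat x=(s,0)$. Then

$$\Delta:=\mathcal E_y(s+z,h)-\mathcal E_y(\hat x)=\tfrac12(z+h/2)^2+R(z)+\tilde\varphi(h)-h,$$

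where $R(z)=\tilde\varphi(s+z)-\tilde\varphi(s)-2z$. Now $\tilde\varphi'\le2-\psi$ almost everywhere on $\mathbb R$, with equality on $[1,\infty[$. Using $\psi(s)=0$ and (4.3), we get

$$R(z)\ge-\varepsilon\min\{z,z^2/2\}\quad\text{if }z\ge0,\qquad R(z)>\rho(4\min\{|z|,h_0\})\ge0\quad\text{if }z<0.$$

We check that $\Delta>0$ for $(z,h)\ne(0,0)$.

- If $h>0$ and $z\le-h/4$, then $R(z)>\rho(\min\{h,\delta_1\})$, and (4.4) gives $\Delta>0$.
- If $h>0$ and $z>-h/4$, then $w:=z+h/2$ exceeds both $z$ and $h/4$. Hence $\Delta\ge(\frac12-\frac\varepsilon2-16\varepsilon)w^2>0$.
- If $h\le0$ and $z\le|h|$, then $\Delta\ge\frac12(z+h/2)^2+(1-\varepsilon)|h|>0$.
- If $h\le0$ and $z>|h|$, then $\Delta\ge z^2/8-\varepsilon z^2/2>0$.

So $\hat x$ is the unique global minimizer.

Let $V=\{x:x_1>1\}$. On $V\cap\{x_2=0\}$, the second derivative of $\mathcal E_{y'}$ is $1-\psi'>0$. For $y'>3$, the only critical point of this restriction is $(s',0)$, where $y'=s'+2-\psi(s')$. It is a strict local minimizer of the restriction and a $\mathcal C^1$ function of $y'$. This gives (b) and completes (i).

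Finally, the right derivative of $\mathcal E_{y'}$ at $(s',0)$ along $e_2$ is

$$1-\tfrac12\big(2-\psi(s')\big)=\tfrac12\psi(s').$$

It is negative along a sequence $s'\to s$. The corresponding $y'$ tend to $y$, and for them $(s',0)$ is not a local minimizer of $\mathcal E_{y'}$. This proves (ii). □

## 5. PFs made of convex and concave pieces.

### 5.1. An exceptional set of codimension one.

The PF of Theorem 4.2 switches between convexity and concavity infinitely often. Under (H2) this is excluded, and (D) is no longer needed. We can also admit dependent differences, such as those between neighboring pixels of an image.

Call a subset of $\mathbb R^N$ *thin* if it is a countable union of sets of finite $(N-1)$-dimensional Hausdorff measure. A thin set is null and has Hausdorff dimension at most $N-1$.

**THEOREM 5.1.** *Let the PFs satisfy* (H1) *and* (H2). *Assume one of the following:*

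(G1) *the $g_k$ are linearly independent;*

(G2) *for each $k$, either $g_k\in\operatorname{Range}A^T$, or $\varphi_k$ is concave on each of its pieces.*

*Then, for every $y$ outside a thin set, every strict local minimizer of $\mathcal E_y$ has stable zones.*

Condition (G2) holds for all PFs when $A$ is injective. It holds for all $A$ and $\{g_k\}$ when the PFs are those of (1.2). The dimension $N-1$ is attained: if $A$ is the identity, $g_k=e_k$ and $\varphi_k(t)=|t|$, the zones are unstable on the hyperplanes $y_k=\pm1$.

The proof rests on the following lemma, proved in the appendix. It plays the role that Minty's parametrization of monotone graphs [9] plays in [5], but it allows increasing and decreasing functions to be mixed.

**LEMMA 5.2.** *Let $\ell_1,\dots,\ell_p$ be real affine functions on an affine space $\Omega$ of dimension $N-1$. Let $m_1,\dots,m_p:\mathbb R\to\mathbb R$ be bounded and monotone. Then every affine image in $\mathbb R^N$ of the set*

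$$\big\{\big(z,m_1(\ell_1(z)),\dots,m_p(\ell_p(z))\big):z\in\Omega\big\}$$

*is thin.*

*Proof of Theorem 5.1.* Let $\hat x$ be a strict local minimizer of $\mathcal E_y$, and write $\hat t_k=g_k^T\hat x$. In each case we define a set $Z\supseteq\hat J$ and put

$$L_0=\{x:g_k^Tx=\hat t_k\text{ for }k\in Z\}.\tag{5.1}$$

We show that either Lemma 2.3 applies with this $L_0$, or $y$ belongs to one of countably many sets of the form in Lemma 5.2. These sets will depend only on $A$, the $g_k$ and the PFs.

*Case* (G1). Use the notation of section 2.3 and take $Z=\{k\notin I:\hat x_k\in B_k\}$. If (3.1) holds, Proposition 3.1 gives the first alternative. Otherwise, fix $k\in C$ with $a_k\notin W:=\operatorname{Span}\{a_j:j\in I\}$.

For $j\in I$, $u_j$ is the slope of $\varphi_j$ on an interval where it is affine. The number $u_k$ is a side derivative of $\varphi_k$ at a point of $B_k$. These numbers have only countably many possible values. Hence $\theta$ lies in one of countably many affine spaces

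$$\Theta=\{\theta':a_j^T\theta'=u_j\text{ for }j\in I\cup\{k\}\},\qquad\dim\Theta=N-\dim W-1.$$

Next, for $j\notin I$ we claim that $\hat x_j=m_j(u_j)$, where $m_j$ belongs to a fixed countable family of bounded monotone functions. If $\hat x_j\in B_j$, take a constant. Otherwise, choose a compact interval with rational ends which lies in a piece and contains $\hat x_j$ in its interior.

Suppose $\varphi_j$ is convex on this interval. For each $u\in\mathbb R$, the minimizers of $\varphi_j(t)-ut$ over the interval form a compact subinterval on which $\varphi_j$ is affine. Its two ends are bounded nondecreasing functions of $u$. For $u=u_j$, the subinterval contains $\hat x_j$ by (2.2), and $\hat x_j$ is one of its ends because $j\notin I$. If $\varphi_j$ is concave, (2.2) forces $\varphi_j'(\hat x_j)=u_j$. The same argument then applies with maximizers and nonincreasing functions. This proves the claim.

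Consequently,

$$y=\theta+w+\sum_{j\notin I}m_j(a_j^T\theta)\,a_j\quad\text{with }(\theta,w)\in\Theta\times W.$$

As $\dim(\Theta\times W)=N-1$, this is the second alternative.

*Case* (G2). Let $D_k$ be the union of $B_k$ and the set where $\varphi_k$ is not differentiable. It is countable. Take $Z=\{k:\hat t_k\in D_k\}$, and let $T$ be the direction of $L_0$. The one-sided derivative of $\mathcal E_y$ at $\hat x$ along $v$ is

$$\mathcal D(v)=(A\hat x-y)^TAv+\sum_{k\notin Z}\varphi_k'(\hat t_k)\,g_k^Tv+\kappa(v),\tag{5.2}$$

where $\kappa(v)=\sum_{k\in Z}\varphi'_{k,\pm}(\hat t_k)\,g_k^Tv$ and $\pm$ is the sign of $g_k^Tv$. The function $\mathcal D$ is nonnegative. It is linear on $T$, so it vanishes there, and $\mathcal D(d+v)=\mathcal D(d)$ for all $d$ and all $v\in T$.

Suppose first that $\mathcal D>0$ on $T^\perp\setminus\{0\}$. Then $\mathcal D(d)\ge c\|d\|$ on $T^\perp$ for some $c>0$. Let $P$ be the orthogonal projection onto $L_0$, and put $d=x-Px$. By the fact recalled in section 2.1, the right derivative of $\sigma\mapsto\mathcal E_{y'}(Px+\sigma d)$ is $\mathcal D(d)+o(1)\|d\|$ as $(x,y')\to(\hat x,y)$, uniformly in $\sigma\in\,]0,1[$. Thus (2.1) holds.

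Suppose now that $\mathcal D$ vanishes at a nonzero point of $T^\perp$. Prescribing weak signs for the $g_k^Td$, $k\in Z$, covers $T^\perp$ by finitely many pointed polyhedral cones. On each of them $\mathcal D$ is linear and nonnegative, so it vanishes on an extreme ray of one of them. Hence $\mathcal D(d)=0$ for a unit vector $d\in T^\perp$ taken from a finite set which depends only on $Z$.

We claim that $A$ is injective on $T\oplus\mathbb Rd$. If not, a change of sign gives $v\ne0$ in $T+[0,\infty[\,d$ with $Av=0$, and then $\mathcal D(v)=0$. Along $\hat x+hv$, the quadratic term is constant, and so is every term with $g_k\in\operatorname{Range}A^T$. By (G2), the remaining terms are concave for small $h\ge0$. A concave function with zero right derivative at $0$ does not increase, which contradicts the strictness of $\hat x$.

So $W:=A(T\oplus\mathbb Rd)$ has dimension $\dim T+1$. Fix $Z$, $(\hat t_k)_{k\in Z}$ and $d$. There are countably many choices, and each determines $L_0$, $W$ and $\kappa$. Write $\mathcal D(v)=0$ for $v=d$ and for $v$ in a basis of $T$. By (5.2), these equations express the orthogonal projection of $y$ onto $W$ as a fixed affine function $\Lambda$ of $\hat x$ and $(\varphi'_k(\hat t_k))_{k\notin Z}$.

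For $k\notin Z$, choose a compact interval with rational ends which contains $\hat t_k$ and lies in a piece. Let $m_k$ equal $\varphi'_{k,+}$ on this interval, and extend it by its values at the ends. Then $m_k$ is bounded and monotone, and

$$y=w+\Lambda\big(\hat x,(m_k(g_k^T\hat x))_{k\notin Z}\big)\quad\text{with }(\hat x,w)\in L_0\times W^\perp.$$

As $\dim(L_0\times W^\perp)=N-1$, this is the second alternative. □

### 5.2. Deleting both assumptions.

Theorem 5.1 and Lemma 2.2 remove (a) outside a thin set. Without (b), they give nearby local minimizers with the same zones, but do not show that these are strict. Under (H3) we obtain strictness as well. The proof uses Sard's theorem in the manner of [11, 6].

**THEOREM 5.3.** *Assume* (H1)–(H3), *and* (G1) *or* (G2). *For almost every $y$, each strict local minimizer $\hat x$ of $\mathcal E_y$ has the following property. There are neighborhoods $U$ of $y$ and $V$ of $\hat x$, and a $\mathcal C^1$ map $\mathcal X:U\to V$, such that for every $y'\in U$ the point $\mathcal X(y')$ is the only local minimizer of $\mathcal E_{y'}$ in $V$, it is strict, and $\mathcal J(\mathcal X(y'))=\mathcal J(\hat x)$.*

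*Proof.* The spaces $L_0$ in (5.1) form a countable family. Fix one of them, with direction $T$. Let $O\subseteq L_0$ be the largest relatively open set on which the restriction of the regularizer to $L_0$ is $\mathcal C^2$. For $x\in O$, let $\Gamma(x,y)\in T$ and $H(x)$ be the gradient and the Hessian of the restriction of $\mathcal E_y$ to $L_0$. The set

$$\Sigma=\{(x,y)\in O\times\mathbb R^N:\ \Gamma(x,y)=0,\ \mathrm D\Gamma(x,y)\text{ is onto }T\}$$

is a $\mathcal C^1$ manifold of dimension $N$. The projection $(x,y)\mapsto y$ is critical on $\Sigma$ exactly where $H(x)$ is singular. By Sard's theorem for $\mathcal C^1$ maps in equal dimensions, its critical values form a null set. Discard these values for every $L_0$, together with the thin set found in the proof of Theorem 5.1.

Let $\hat x$ be a strict local minimizer for a remaining $y$, with its $Z$ and $L_0$. Let $S$ be the set of $k\notin Z$ such that $\varphi_k$ is not affine near $\hat t_k$. For $k\in S$ we have $\hat t_k\notin B_k$. So (H3) gives $\hat x\in O$ and $\varphi_k''(\hat t_k)\ne0$ for $k\in S$. Also $\Gamma(\hat x,y)=0$.

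We show that $(\hat x,y)\in\Sigma$. If $v\in T$ is orthogonal to the range of $\mathrm D\Gamma(\hat x,y)$, then $Av=0$ and $H(\hat x)v=0$. Hence

$$\sum_{k\in S}\varphi_k''(\hat t_k)(g_k^Tv)(g_k^Tv')=0\quad\text{for all }v'\in T.$$

Under (G1), the numbers $g_k^Tv'$, $k\in S$, can be prescribed freely. Under (G2), every term is nonpositive when $v'=v$. In both cases $g_k^Tv=0$ for all $k\in S$. Then $h\mapsto\mathcal E_y(\hat x+hv)$ is affine near $0$, and strictness forces $v=0$.

Since $y$ was not discarded, $H(\hat x)$ is nonsingular, hence positive definite. By the implicit function theorem, the restriction of $\mathcal E_{y'}$ to $L_0$ has a unique critical point $\mathcal X(y')$ near $\hat x$ for $y'$ near $y$. This point is $\mathcal C^1$ in $y'$ and is a strict local minimizer on $L_0$. Lemma 2.3 applies with this $L_0$ and gives the result. □

### 5.3. Example.

Theorems 5.1 and 5.3 can fail when neither (G1) nor (G2) holds. One unobserved direction and one linear relation among the differences are enough.

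Let $K\subset[1,2]$ be a nowhere dense compact set of positive measure. Let $\chi\ge0$ be $\mathcal C^\infty$ on $\mathbb R$ and positive exactly on $]1,2[\,\setminus K$. Let $p$ be $\mathcal C^\infty$ on $[0,\infty[$, with $p(0)=1$, $p'>0$, and $p(t)=2+\log_3t$ for $t\ge1$. Define an even PF by $\varphi(0)=0$ and $\varphi'(t)=p(t)+\varepsilon\chi(t/3)$ for $t>0$. For small $\varepsilon>0$ we have $\varphi''>0$ off zero, so (H1)–(H3) hold. The function

$$\mathcal E_y(x)=\tfrac12(x_1-y)^2+\varphi(x_2)+\varphi(x_1+x_2)+\varphi(3x_1-x_2)$$

is strictly convex and coercive.

For $s\in[1,2]$, put $y(s)=s+\varphi'(s)+3\varphi'(3s)$. Then $(s,0)$ is the minimizer of $\mathcal E_{y(s)}$ on the line $x_2=0$. It is the minimizer on $\mathbb R^2$ if and only if $|\varphi'(3s)-\varphi'(s)|\le1$. But

$$\varphi'(3s)-\varphi'(s)=1+\varepsilon\chi(s).$$

So the minimizer of $\mathcal E_{y(s)}$ has $x_2=0$ exactly when $s\in K$. Since $s\mapsto y(s)$ is a diffeomorphism onto an interval, the zones are unstable at every point of $y(K)$, which has positive measure. In particular, the o-minimality assumption in the measure-zero theorem of [13] cannot simply be omitted.

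## 6. Conclusion.

When the observation operator has a kernel, a corner at zero does not by itself make the strongly homogeneous zones stable for almost all data. For independent differences and PFs satisfying (H1), the shape at zero suffices exactly when (D) holds. For PFs which also satisfy (H2), the zones of strict local minimizers are stable outside a thin set under (G1) or (G2). Within that class, instability on a set of positive measure therefore requires a noninjective operator, dependent differences and a piece which is not concave, all at once. Section 5.3 shows that it can then occur.

## 7. Appendix.

Below, $|K|$ denotes the Lebesgue measure of a set $K\subset\mathbb R$. A *gap* of a compact set is a bounded component of its complement. Sums over gaps are a classical tool in the study of linear sets and of critical values [3, 2], and the first two proofs borrow that idea.

*Proof of Lemma 4.3.* If $\rho$ vanishes near zero, there is nothing to prove. So assume $\rho>0$ on $]0,\delta]$. We first show that, for $s<s'$ in $K$,

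$$f(s')-f(s)\le c\sum_{G\subset\,]s,s'[}|G|^2,\tag{7.1}$$

where $G$ runs over the gaps of $K$. Cut $[s,s']$ into $n$ equal closed intervals. List in increasing order the least and greatest points of $K$ in each interval which meets $K$. Two consecutive points of the list either lie in one interval or are the ends of a gap. Summing the upper bound in (4.1) along the list gives (7.1) with an extra term of at most $c(s'-s)^2/n$. Now let $n\to\infty$.

For $n\ge0$, put $h_n=2^{-n}|K|$ and $\tau_n=\sqrt{\rho(h_n)/c}$. The function $s\mapsto|K\cap\,]-\infty,s]|$ maps $K$ onto $[0,|K|]$. Choose points $s_0<\dots<s_{2^n}$ of $K$ at which it takes the values $0,h_n,\dots,2^nh_n$. Then $s_{i+1}-s_i\ge h_n$. By (4.1) and (7.1), the gaps between $s_i$ and $s_{i+1}$ satisfy $\sum|G|^2\ge\tau_n^2$. Hence they satisfy $\sum\min\{\tau_n,|G|^2/\tau_n\}\ge\tau_n$. Summing over $i$ yields

$$2^n\tau_n\le\sum_G\min\{\tau_n,\ |G|^2/\tau_n\}.$$

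Convexity of $\rho$ gives $\tau_{n+1}\le\tau_n/\sqrt2$. For a fixed gap, treat separately the $n$ with $\tau_n\le|G|$ and those with $\tau_n>|G|$. Comparison with two geometric series gives

$$\sum_n\min\{\tau_n,\ |G|^2/\tau_n\}\le\frac{2|G|}{1-2^{-1/2}}\le7|G|.$$

Therefore $\sum_n2^n\tau_n\le7\delta$, and

$$\int_0^{|K|}\frac{\sqrt{\rho(h)}}{h^2}\,dh\le\sum_n\frac{\sqrt{\rho(h_n)}}{h_n}=\frac{\sqrt c}{|K|}\sum_n2^n\tau_n<\infty.\qquad\square$$

*Proof of Lemma 4.4.* Let $b$ be a smooth function with compact support in $]0,1[$, made of a negative bump of integral $-1$ followed by a positive bump of integral $2$. Then $\int_0^1b=1$, and $\int_z^1b\ge0$ for all $z\in[0,1]$.

For large $n$ put $\eta_n=2^n\sqrt{\rho(2^{5-n})}$. Since

$$\eta_n\le64\int_{2^{5-n}}^{2^{6-n}}\frac{\sqrt{\rho(h)}}{h^2}\,dh,$$

the series $\sum\eta_n$ converges. We can therefore choose positive numbers $\varepsilon_n\to0$, $n\ge0$, with $\varepsilon_n\sup|b'|\le\varepsilon$ and $\sum\eta_n/\sqrt{\varepsilon_n}<\infty$. Put $\gamma_n=2^{-n}(\eta_n/\sqrt{\varepsilon_n}+2^{-n})$ for $n\ge n_1$. Taking $n_1$ large, and $\gamma_0,\dots,\gamma_{n_1-1}$ positive and small, we obtain

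$$\sum_{n\ge0}2^n\gamma_n<1,\qquad\varepsilon_n\gamma_n^2>\rho(2^{5-n})\quad\text{for }n\ge n_1.\tag{7.2}$$

Build a Cantor set from $[2,3]$ as follows. At stage $n\ge0$ there are $2^n$ closed intervals of equal length, and we remove from the middle of each an open interval of length $\gamma_n$. By (7.2) this is possible, and the resulting set $K$ has positive measure. On a gap $]\alpha,\alpha+\gamma_n[$ of stage $n$, put

$$\psi(t)=\varepsilon_n\gamma_n\,b\big((t-\alpha)/\gamma_n\big),$$

and put $\psi=0$ elsewhere. The supports are disjoint and $\varepsilon_n\to0$, so the sum of these bumps converges in $\mathcal C^1$, and $|\psi'|\le\varepsilon$. Every neighborhood of a point of $K$ contains a whole gap, hence points where $\psi<0$.

Let $s\in K$ and $z>0$. If $[s-z,s]$ meets a gap, it contains either the whole gap or a right-hand portion of it. So every gap contributes a nonnegative amount to $\int_{s-z}^s\psi$, and a whole gap of stage $n$ contributes $\varepsilon_n\gamma_n^2$.

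By Lebesgue's density theorem, there is a positive $h_0\le\min\{\delta/4,2^{-n_1}\}$ such that the compact set

$$K'=\{s\in K:\ |K\cap[s-z,s]|\ge z/2\text{ for all }0<z\le h_0\}$$

has positive measure. Let $s\in K'$ and $0<z\le h_0$. Choose $n$ with $z/8\le2^{-n}<z/4$; then $n\ge n_1$. The intervals of stage $n$ cover $K$ and have length less than $z/4$. So $[s-z,s]$ meets at least three of them and contains one, together with its middle gap. By (7.2),

$$\int_{s-z}^s\psi\ge\varepsilon_n\gamma_n^2>\rho(2^{5-n})\ge\rho(4z).$$

For $z>h_0$, use the gap found for $h_0$. This proves (4.3). □

*Proof of Lemma 5.2.* Put $d=N-1$ and identify $\Omega$ with $\mathbb R^d$. The case $d=0$ is trivial. Affine maps are Lipschitz, so it suffices to show that the graph over any cube has finite $d$-dimensional Hausdorff measure.

Fix $n\ge1$. Divide a fixed bounded interval containing the range of $m_j$ into $n$ equal parts. Their preimages under $m_j$ are intervals. Hence there are at most $2n$ real numbers such that $m_j$ varies by $O(1/n)$ on each component of their complement. For every nonconstant $\ell_j$, take the hyperplanes on which $\ell_j$ equals one of these numbers. Add the hyperplanes which divide the cube into $n^d$ equal cubes. In all there are $O(n)$ hyperplanes.

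Group the points of $\mathbb R^d$ according to their position relative to each hyperplane: on one side, on the other, or on it. If $F(q,d)$ is the largest possible number of groups for $q$ hyperplanes, adding one hyperplane shows that

$$F(q,d)\le F(q-1,d)+2F(q-1,d-1).$$

As $F(0,d)=F(q,0)=1$, it follows that $F(q,d)=O(q^d)$. Over the part of the cube which lies in one group, the graph has diameter $O(1/n)$. The graph over the cube is thus covered by $O(n^d)$ sets of diameter $O(1/n)$, with constants independent of $n$. Letting $n\to\infty$ proves the lemma. □

## REFERENCES

[1] A. Ali and R. J. Tibshirani, *The generalized lasso problem and uniqueness*, Electron. J. Stat., 13 (2019), pp. 2307–2347.

[2] S. M. Bates and A. Norton, *On sets of critical values in the real line*, Duke Math. J., 83 (1996), pp. 399–413.

[3] A. S. Besicovitch and S. J. Taylor, *On the complementary intervals of a linear closed set of zero Lebesgue measure*, J. London Math. Soc., 29 (1954), pp. 449–459.

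[4] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[5] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc., 139 (2011), pp. 2519–2527.

[6] S. Durand and M. Nikolova, *Stability of the minimizers of least squares with a non-convex regularization. Part I: Local behavior*, Appl. Math. Optim., 53 (2006), pp. 185–208.

[7] J. Fan and R. Li, *Variable selection via nonconcave penalized likelihood and its oracle properties*, J. Amer. Statist. Assoc., 96 (2001), pp. 1348–1360.

[8] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[9] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[10] M. Nikolova, *Local strong homogeneity of a regularized estimator*, SIAM J. Appl. Math., 61 (2000), pp. 633–658.

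[11] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[12] R. J. Tibshirani and J. Taylor, *Degrees of freedom in lasso problems*, Ann. Statist., 40 (2012), pp. 1198–1232.

[13] S. Vaiter, C. Deledalle, J. Fadili, G. Peyré, and C. Dossal, *The degrees of freedom of partly smooth regularizers*, Ann. Inst. Statist. Math., 69 (2017), pp. 791–832.

[14] C.-H. Zhang, *Nearly unbiased variable selection under minimax concave penalty*, Ann. Statist., 38 (2010), pp. 894–942.
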